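# THE COST OF CHOOSING THE KNOTS FOR LEAST SQUARES SPLINES OF INCREASING ORDER

Claude

*Autonomous unpublished manuscript*

A response function of bounded mean square is observed with normal errors at $n$ regularly spread points. It is fitted by a spline of order $d$ with any number of knots, simple or multiple, taken from a grid of mesh $1/M$, where $M=n^{1-o(1)}$ and $Md^2=o(n)$. The integrated mean square error (IMSE) is computed on the design. Let $\Lambda_n$ be the least factor within which one estimator can match, for every such function, the IMSE of least squares with the best knots. We show that $\Lambda_n$ has the order $1+(\log n)/d$, and that (i) $\Lambda_n\sim 2(\log n)/d$ if $1\ll d\ll\log n$, (ii) $\Lambda_n\to2$ if $\log n\ll d\ll\log^2n$, and (iii) $\Lambda_n\to1$ if and only if $d\gg\log^2n$. In the last case generalized cross-validation over all knot sets attains the limit. The proofs rest on a theorem that spline spaces of high order are nearly nested.

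**1. Introduction.** Let a response function $g$ on $[0,1]$ be observed in the form

$$y_i=g(x_i)+\varepsilon_i,\qquad i=1,\ldots,n,$$

where the errors are independent with mean zero and a fixed variance $\sigma^2>0$. The distribution function $H_n$ of the design points is to satisfy

$$\sup_x|H_n(x)-H(x)|=O(1/n), \tag{1.1}$$

where $H$ has a density $h$ bounded away from zero and infinity on $[0,1]$. An example is $x_i=H^{-1}(i/n)$. Write $\|u\|_n^2=n^{-1}\sum u(x_i)^2$. Our only assumption on $g$ is $\|g\|_n\le1$.

The function will be fitted by splines of order $d$ with knots in $\Gamma=\{1/M,\ldots,(M-1)/M\}$. A *knot set* is a function $\nu:\Gamma\to\{0,\ldots,d\}$ giving the multiplicities, and $k=|\nu|=\sum\nu(t)$ is its number of knots. The space $S(\nu)$ consists of the piecewise polynomials of degree less than $d$ with $d-1-\nu(t)$ continuous derivatives at each $t\in\Gamma$. Its dimension is $N=k+d$. Both $d$ and $M$ may depend on $n$, subject to

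$$L:=\log M\sim\log n,\qquad Md^2/n\to0. \tag{1.2}$$

Let $P_\nu y$ be the least squares estimator (LSE) in $S(\nu)$. For a diagonal matrix $A$ of positive weights $w_i$, put $\|u\|_w^2=n^{-1}\sum w_iu(x_i)^2$. The IMSE of the LSE and its least value are

$$\mathrm{IMSE}(\nu)=(\sigma^2/n)\operatorname{tr}AP_\nu+\|g-P_\nu g\|_w^2,\qquad \mathrm{IMSE}^*(g)=\min_\nu\mathrm{IMSE}(\nu). \tag{1.3}$$

With $w_i=f(x_i)/h(x_i)$, this is the discrete form of the criterion of Agarwal and Studden (1980) for an integrating density $f$.

Those authors treated a fixed order and $g\in C^d$. Using results of Barrow and Smith (1978), they found the asymptotically best number and density of knots, both of which depend on $g$. They mentioned cross-validation as a possible way to choose the knots from the data, and they left the choice of the order aside. We show that these two matters are linked: the order decides whether $\mathrm{IMSE}^*(g)$ can be attained uniformly in $g$.

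For a fixed order it cannot be attained. Donoho and Johnstone (1994) took such ideal risks as a standard and matched the one for variable knot splines within a factor of order $\log^2n$. Penalized least squares achieves the order $\log n$ (Birgé and Massart (2001)). Shen, Han and Han (2022) showed that this factor is unavoidable as soon as $d+1$ simple knots are allowed.

The classical optimality theorems for $C_p$ and generalized cross-validation (Shibata (1981), Li (1987)) require few models of each dimension, whereas here there are at least $\binom{M-1}{k}$ knot sets of size $k$. For large lists $C_p$ can fail badly (Birgé and Massart (2007)). In practice a selected knot of a linear spline is charged about three degrees of freedom (Friedman and Silverman (1989)).

We determine how this cost changes as the order grows. It first falls like $2(\log n)/d$. It then stays at two, the value obtained by counting each knot location as one more parameter. Beyond $d\asymp\log^2n$ it falls to one. From that point on, the knot locations cost nothing to first order, and ordinary generalized cross-validation may be minimized over all of them.

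Section 2 gives the approximation theorem behind these results. Section 3 treats cross-validation, and Section 4 treats arbitrary estimators. Two examples in Section 5 supply the lower bounds, and the remaining proofs are collected in Section 6.

The main step is to turn a spline into a rational function and then move its poles. The transform that does this is classical. On $B$-splines it is a case of the divided difference formula of Curry and Schoenberg (1966), and its norm identity is the Paley–Wiener theorem for Bergman spaces (see Duren, Gallardo-Gutiérrez and Montes-Rodríguez (2007)). The moving of poles is in the spirit of Runge's theorem (see Walsh (1935)).

The letters $c$ and $C$ denote positive constants which never depend on $n,d,M,k$ or $g$. Conditions (1.1) and (1.2) are assumed in all statistical statements.

**2. Splines of high order and their near nesting.** Let $\bar S$ be the largest of our spaces, given by $\nu\equiv d$. A polynomial $p$ of degree less than $d$ on a grid interval satisfies $\|p\|_\infty^2\le Md^2\|p\|_2^2$ and $\|p'\|_2\le CMd^2\|p\|_2$ there. Integration by parts and (1.1) bound the integral of $p^2$ against $H_n-H$ over that interval by $C(Md^2/n)\|p\|_2^2$. Hence

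$$\|s\|_n^2=(1+o(1))\int_0^1s^2h\,dx\qquad\text{uniformly for }s\in\bar S. \tag{2.1}$$

We measure how nearly $S(\nu)$ is contained in $S(\nu')$ by

$$\delta(\nu,\nu')=\sup_{s\in S(\nu),\ \|s\|_2=1}\ \inf_{s'\in S(\nu')}\|s-s'\|_2 .$$

By (2.1), using $\|\cdot\|_n$ instead changes $\delta$ by at most a constant factor.

Fix a set $Z$ of *anchors*, consisting of $0$, $1$ and some points of $\Gamma$. The open intervals between consecutive anchors are called *gaps*, and $q$ is their number. Put $\rho(x)=\operatorname{dist}(x,Z)$ on $[0,1]$ and $\rho(x)=0$ elsewhere.

Let $0<\theta\le1$. We divide $\Gamma\setminus Z$ into *cells*. Two points belong to the same cell if they have the same gap, the same nearest anchor (the left one in a tie), and the same value of

$$\lfloor\log(M\rho(t))/\log(1+\theta)\rfloor .$$

For a cell $J$, let $a_J$ be its nearest anchor, let $c_J$ be its point closest to $a_J$, and put $\rho_J=\rho(c_J)$. Then

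$$|t-c_J|\le\theta\rho_J,\qquad t\in J. \tag{2.2}$$

The cells and anchors together number at most $G=\lceil CqL/\theta\rceil$. We write $\nu(J)$ for the number of knots in $J$.

Fix $0<\gamma\le1/4$. A knot set is called *thin* if each interval $(x-\rho(x)/2,\,x+\rho(x)/2)$ contains at most $(1-\gamma)d$ of its knots.

THEOREM 2.1. *There is a constant $K\ge1$, depending only on $\gamma$, with the following property. Let $\theta\le1/K$, let $T\ge1$ be an integer, and let $\nu$ and $\nu'$ be thin. Suppose that $\nu'\ge\nu$ at the interior anchors, and that*

$$\nu'(J)\ge(1+K\theta)\nu(J)+T\qquad\text{whenever }\nu(J)>0. \tag{2.3}$$

*Cut $[0,1]$ at the anchors where $\nu'=d$, and let $q'\le q$ be the largest number of gaps in one piece. Then, with an absolute constant $C$,*

$$\delta(\nu,\nu')\le C(q'\theta^{-1}2^{-T}+2^{-d}).$$

The two spaces need not have any knot in common. A small surplus of knots in each occupied cell gives inclusion up to an error that is exponentially small in $\min(T,d)$.

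Define the *type* of $\nu$ to be the set $Z$, together with the numbers of knots at each anchor and in each cell. From the type alone we form two knot sets.

The set $\nu^-$ agrees with $\nu$ at the anchors. In a cell $J$ it has $\lfloor(\nu(J)-T)_+/(1+K\theta)\rfloor$ knots, all at $c_J$.

The set $\nu^+$ has multiplicity $d$ at every $\lceil1/\theta\rceil$th interior anchor and agrees with $\nu$ at the other anchors. In a cell with $\nu(J)>0$ it has $\lceil(1+K\theta)\nu(J)\rceil+T$ knots, all at $c_J$. It has none in the other cells. Clearly $S(\nu^-)\subset S(\nu^+)$.

THEOREM 2.2. *There is a constant $c_\gamma\in(0,1/K]$ such that the following holds. Let each gap contain at most $(1-2\gamma)d$ knots of $\nu$. Let $\theta\le c_\gamma$ and $1\le T\le c_\gamma\theta d$. Then*

(A) $|\nu^+|\le(1+K\theta)|\nu|+(T+1)\min(|\nu|,G)+\theta qd\quad$ *and* $\quad\delta(\nu,\nu^+)\le C\theta^{-2}2^{-T}$;

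(B) $|\nu^-|\ge(1-K\theta)|\nu|-(T+1)G\quad$ *and* $\quad\delta(\nu^-,\nu)\le Cq\theta^{-1}2^{-T}$.

For a given $Z$, the knot sets with at most $k$ knots have at most $\binom{k+G}{k}$ types. We shall usually take $\gamma=1/4$ and use the *standard anchors*. These are $0$, $1$ and every $\lceil d/2\rceil$th knot of $\nu$, the knots being listed in order with repetitions. Each gap then contains at most $d/2$ knots. For all $\nu$ with $|\nu|\le k$ we may use a common $G$, and

$$q\le\frac{2N}{d},\qquad G\le\frac{CNL}{\theta d},\qquad \log(\text{number of types})\le\frac{2kL}{d}+\log\binom{k+G}{k}. \tag{2.4}$$

The spaces $S(\nu^\pm)$ approximate $S(\nu)$ to accuracy about $2^{-T}$, at a relative cost in dimension of order $\theta+TL/(\theta d)$. Fixed accuracy is therefore cheap when $d\gg L$. Accuracy of a negative power of $n$ is cheap when $d\gg L^2$. This is the origin of the two thresholds.

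**3. Asymptotic value of IMSE for the cross-validated LSE.** Let $\hat\nu$ minimize

$$\mathrm{GCV}(\nu)=\frac{\|y-P_\nu y\|_w^2}{(1-\operatorname{tr}AP_\nu/\operatorname{tr}A)^2} \tag{3.1}$$

over all knot sets, and put $\hat g=P_{\hat\nu}y$. For equal weights the denominator is $(1-N/n)^2$, and (3.1) is the criterion of Craven and Wahba (1979). It makes no allowance for the search over knots and does not use $\sigma$.

THEOREM 3.1. *Suppose that $1/\kappa\le w_i\le\kappa$ and $E\exp(\varepsilon_i^2/\kappa)\le2$ for a fixed $\kappa$. Let $\theta=L/d^{1/2}\to0$. Then, uniformly in $\|g\|_n\le1$,*

(A) $E\|\hat g-g\|_w^2=(1+O(\theta^{1/2}))\,\mathrm{IMSE}^*(g)$;

(B) *with probability $1-O(n^{-10})$,*
$$\|\hat g-g\|_w^2=(1+O(\theta^{1/2}))\min_\nu\|P_\nu y-g\|_w^2 .$$

*Both statements remain true if all the minima are also taken over the orders $d_0\le d\le d_1$, where $\theta=L/d_0^{1/2}\to0$ and $Md_1^2/n\to0$.*

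Part (B) says that knots chosen with knowledge of both $g$ and the realized errors do no better, to first order, than the cross-validated ones.

REMARK 3.1. Let $r$ be fixed and $g^{(r)}\in L_2$. Sande, Manni and Speleers (2019, Theorem 1) proved that splines of any order $d\ge r$, with simple knots and largest spacing $\Delta$, approximate $g$ in $L_2$ within $(\Delta/\pi)^r\|g^{(r)}\|_2$. The piecewise Taylor polynomial of order $r$ on the grid has error $O(M^{-r}\|g^{(r)}\|_2)$ in both $\|\cdot\|_2$ and $\|\cdot\|_n$. By (2.1), therefore,

$$\mathrm{IMSE}^*(g)\le C_r\{k^{-2r}\|g^{(r)}\|_2^2+(k+d)/n\},\qquad1\le k<M.$$

Since $d=n^{o(1)}$, the estimator of Theorem 3.1 has the rate $n^{-2r/(2r+1)}$ for every $r$. For a single $g$ we may first subtract a polynomial to make $\|g^{(r)}\|_2$ small. Its IMSE is thus $o(n^{-2r/(2r+1)})$. The Agarwal–Studden optimum for order $r$ is a positive multiple of this rate unless $g^{(r)}=0$.

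REMARK 3.2. The standard $\mathrm{IMSE}^*$ itself depends on $d$, and a high order is not better for every $g$. A narrow bump uses $d+1$ knots, so the order acts somewhat like the block length in wavelet thresholding (compare Cai (1999)). The possible loss is limited. A spline of order $r\le d$ with $k$ knots is a spline of order $d$ with at most $dk$ knots. For equal weights, $\mathrm{IMSE}^*$ at order $d$ is therefore at most $d$ times its value at any lower order, and $d$ need only slightly exceed $\log^2n$.

**4. Asymptotic value of the cost of choosing the knots.** In this section and the next, the errors are normal, $\sigma$ is known and $w_i=1$. We first ask how much noise can be fitted by moving the knots. Put

$$X_k^2=\max_{|\nu|\le k}\ n\|P_\nu\varepsilon\|_n^2/\sigma^2 .$$

For one fixed set of $k$ knots, the quantity being maximized has mean $N=k+d$.

THEOREM 4.1. (A) *For all large $n$ and all $k$, $EX_k^2\le CN(1+L/d)$.*

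(B) *If $d/L\to\infty$, then $EX_k^2/N\to1$ uniformly in $0\le k\le(M-1)d$.*

The cost of not knowing the best knots is

$$\Lambda_n=\inf_{\tilde g}\ \sup_{\|g\|_n\le1}\ \frac{E\|\tilde g-g\|_n^2}{\mathrm{IMSE}^*(g)},$$

where the infimum is over all estimators.

THEOREM 4.2. (A) *For all large $n$, $c(1+L/d)\le\Lambda_n\le C(1+L/d)$.*

(B) *If $d\to\infty$ and $d/\log n\to0$, then $\Lambda_n\sim2(\log n)/d$.*

(C) *If $d/\log n\to\infty$ and $d/\log^2n\to0$, then $\Lambda_n\to2$.*

(D) *$\Lambda_n\to1$ if and only if $d/\log^2n\to\infty$.*

By (D), the condition on the order in Theorem 3.1(A) cannot be weakened, either for cross-validation or for any other method.

REMARK 4.1. In case (C), Theorem 4.1(B) shows that pure noise gains nothing to first order from the freedom of the knots. Yet the cost is two. The second example below explains this: a strong signal can make every knot location an identifiable parameter.

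REMARK 4.2. We do not find the limit of $\Lambda_n$ when $d$ is proportional to $\log n$ or to $\log^2n$. The estimators used for (B) and (C) are mixtures of spline fits. No claim is made about computing them, or the minimum of (3.1), efficiently.

**5. Two examples.** In the statistical arguments from here on, a function $u$ is identified with the vector $(u(x_i)/\sigma)$. Its Euclidean length is $|u|=n^{1/2}\|u\|_n/\sigma$. In these units the errors have variance one, and for equal weights

$$\mathrm{IMSE}^*(g)=\min_\nu\{|g-P_\nu g|^2+|\nu|+d\}.$$

We use one standard fact. If a normal mean ranges over a ball of radius $r$ in a $D$-dimensional affine space, and $r^2/D\to\infty$, then its minimax risk is $(1-o(1))D$. This follows from the one-dimensional case by inscribing a cube. Applied to the polynomials of degree less than $d$, it gives, for every choice of orders,

$$\Lambda_n\ge1-o(1). \tag{5.1}$$

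EXAMPLE 1. Let $d\le L$. We use the spike prior familiar from Donoho, Johnstone, Hoch and Stern (1992). Fix an integer $j$ and $0<\eta<1$. Put $p=\lfloor(M-1)/(j(d+1))\rfloor$, so that $\log p\sim L$.

There are $jp$ $B$-splines with disjoint supports, each based on $d+1$ consecutive points of $\Gamma$. Normalize them to length one and divide them into $j$ groups of size $p$. Choose one at random from each group, independently. Let $g$ be $\tau$ times their sum, where $\tau^2=2(1-\eta)\log p$. For large $n$ we have $\|g\|_n\le1$ and $\mathrm{IMSE}^*(g)\le(j+1)(d+1)$.

In one group the Bayes risk is $\tau^2(1-E\pi)$, where $\pi$ is the posterior probability of the true position. For any fixed $a$, the number of false coordinates exceeding $\tau+a$ tends to infinity in probability. When the true coordinate is below $\tau+a$, $\pi$ is at most the reciprocal of that number. Hence $E\pi\to0$, and the total Bayes risk is $(1-o(1))j\tau^2$. Since $j$ and $\eta$ are arbitrary,

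$$\Lambda_n\ge(2-o(1))L/(d+1)\qquad\text{if }d\le L. \tag{5.2}$$

EXAMPLE 2. Let $d>L$ and $d=O(L^2)$. Put

$$k=\lfloor L^2/(128\pi^2)\rfloor,\qquad\Delta=L/(8k),\qquad\tau_j=L/8+j\Delta,\quad j=1,\ldots,k,$$

and let $\psi_\tau(x)=e^{\tau/2}(1-e^\tau x)_+^{d-1}$ for $x>0$. The knots $e^{-\tau_j}$ form a geometric progression in $[M^{-1/4},M^{-1/8}]$. Dots will denote derivatives in $\tau$. The $L_2$ norms of $\psi_\tau,\dot\psi_\tau,\ddot\psi_\tau$ do not depend on $\tau$ and are at most $Cd^2$. Consider the space $\mathcal X$ of functions

$$F=p+F_1,\qquad F_1=\sum_{j=1}^k(u_j\psi_{\tau_j}+v_j\dot\psi_{\tau_j}),\qquad\deg p<d.$$

We first bound the coefficients $u_j,v_j$ in terms of $\|F\|_2$. The Mellin transform $\int_0^\infty\psi_\tau(x)x^{-1/2+it}dx$ equals $e^{-it\tau}m(t)$, where

$$|m(t)|^2=\frac{((d-1)!)^2}{\prod_{l=0}^{d-1}\{(l+\frac12)^2+t^2\}}\ge\frac1{d^2\cosh\pi t}.$$

The inequality follows from the product formula for $\cosh$. Put $U(t)=\sum u_je^{-itj\Delta}$, $V(t)=\sum v_je^{-itj\Delta}$ and $\Phi(t)=U(t)-itV(t)$. By Plancherel's theorem, $2\pi\|F_1\|_2^2=\int|m|^2|\Phi|^2dt$.

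The functions $U$ and $V$ have period $\omega=2\pi/\Delta$. Here $\omega\to\infty$ and $\cosh\pi\omega\le M^{1/8}$. For $0\le t\le\omega$, $U(t)$ is a convex combination of $\Phi(t)$ and $\Phi(t-\omega)$, and $i\omega V(t)=\Phi(t-\omega)-\Phi(t)$. Thus

$$|U(t)|^2+|V(t)|^2\le3\{|\Phi(t)|^2+|\Phi(t-\omega)|^2\}.$$

Integrating over $[0,\omega]$ gives, for large $n$,

$$\sum(u_j^2+v_j^2)\le d^2M^{1/8}\|F_1\|_2^2 .$$

Also $F_1$ vanishes beyond $M^{-1/8}$ and $\|p\|_\infty\le d\|p\|_2$. Hence $|\int_0^1 pF_1|\le dM^{-1/16}\|p\|_2\|F_1\|_2$, and so $\|F_1\|_2\le2\|F\|_2$. It follows that $\dim\mathcal X=2k+d$, and that $|u_j|,|v_j|\le M^{1/8}$ whenever $\|F\|_2\le L^2$.

Now put $a=M^{3/8}$ and $g_0=a\sum\psi_{\tau_j}$. Given $F\in\mathcal X$ with $\|F\|_2\le L^2$, choose $\tau_j'=\tau_j+v_j/a+O(M^{-3/4})$ with $e^{-\tau_j'}\in\Gamma$. The spline $s_F=p+\sum(a+u_j)\psi_{\tau_j'}$ has at most $k$ knots. Taylor's formula gives

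$$\|g_0+F-s_F\|_2=O(kd^2M^{-1/8})=o(1).$$

Let $Q$ be the $L_2$ projection onto $\bar S$. Then $Q(g_0+F)$ is also within $o(1)$ of $s_F$. Moreover $F$ is within $o(1)$ of $s_F-s_0\in\bar S$, so by homogeneity $\|QF\|_2\ge\|F\|_2/2$ on $\mathcal X$.

Consider the responses $g=\sigma n^{-1/2}Q(g_0+F)$ with $\|F\|_2\le L^2$. By (2.1) they satisfy $\|g\|_n\le1$ and, in our units, $\mathrm{IMSE}^*(g)\le k+d+o(1)$. They include a ball of radius $cL^2$ in an affine space of dimension $2k+d=O(L^2)$. Therefore

$$\Lambda_n\ge(1-o(1))\frac{2k+d}{k+d}\qquad\text{if }d>L\text{ and }d=O(L^2). \tag{5.3}$$

**6. Proofs of theorems.**

PROOF OF THEOREM 2.1. The space $S(\nu')$ is the orthogonal sum of its restrictions to the pieces named in the theorem. It is enough to treat one piece. The argument is the same for each, so we take the piece to be $[0,1]$, with $q'$ gaps.

Let $\mathcal R(\nu)$ be the space of rational functions with real coefficients that are $O(|z|^{-d-1})$ at infinity and whose only poles are as follows: order at most $\nu(t)$ at $t\in\Gamma$, and order at most $d$ at $0$ and $1$. Its dimension is $|\nu|+d$. For $z=x+iy$ and $D\subset\mathbb C$, put

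$$R_s(z)=\int_0^1\frac{s(t)\,dt}{(z-t)^{d+1}},\qquad\|R\|_D^2=\iint_D|R(z)|^2|y|^{2d-1}\,dx\,dy .$$

LEMMA 6.1. *The map $s\mapsto R_s$ is a bijection of $S(\nu)$ onto $\mathcal R(\nu)$. It satisfies $\|R_s\|_{\mathbb C}=b_d\|s\|_2$, where $b_d>0$ depends only on $d$.*

PROOF. Extend $s$ by zero and integrate by parts on each polynomial piece. A jump of $s^{(j)}$ at $t$ contributes a multiple of $(z-t)^{j-d}$. Hence $R_s\in\mathcal R(\nu)$.

For $y>0$, the Fourier transform of $x\mapsto R_s(x+iy)$ is a constant multiple of $\omega_+^de^{-\omega y}\hat s(\omega)$. The integral $\int_0^\infty\omega^{2d}e^{-2\omega y}y^{2d-1}dy$ does not depend on $\omega>0$, and $|\hat s|$ is even. The lower half-plane contributes equally by symmetry. Plancherel's theorem now gives the norm identity. The map is therefore injective, and the two dimensions agree. □

LEMMA 6.2. *There is an $\alpha\in(0,1/8]$, depending only on $\gamma$, such that the region $\Omega=\{z:|y|\ge\alpha\rho(x)\}$ satisfies*

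$$\|R\|_{\mathbb C\setminus\Omega}\le2^{-d}\|R\|_{\mathbb C}$$

*for every thin $\nu$ and every $R\in\mathcal R(\nu)$.*

PROOF. Fix $z=x+iy$ with $0<|y|<\alpha\rho$, where $\rho=\rho(x)$. Let $D_x$ be the open disc with center $x$ and radius $\rho/2$. It contains $j\le(1-\gamma)d$ poles of $R$, counted with multiplicity, and all are real. Let $p$ be the monic polynomial with these zeros. Then $Rp$ is analytic in $D_x$, $|p|\le\rho^j$ there, and $|p(z)|\ge|y|^j$.

The disc with center $z$ and radius $\rho/4$ lies in $D_x$. The mean of $\log|\operatorname{Im}\zeta|$ over it is at least $\log(c_0\rho)$, with an absolute $c_0\in(0,1]$. Apply the mean value inequality to the subharmonic function $\log|Rp|^2$ on this disc. Then apply Jensen's inequality to the mean of $\log(|Rp|^2|\operatorname{Im}\zeta|^{2d-1})$. We obtain

$$|R(z)|^2|y|^{2j}\le\rho^{2j}(c_0\rho)^{1-2d}\,\frac{16}{\pi\rho^2}\,\|R\|_{D_x}^2 .$$

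Multiply by $|y|^{2d-2j-1}$ and integrate over $|y|<\alpha\rho$. Since $d-j\ge\max(1,\gamma d)$,

$$\int_{|y|<\alpha\rho(x)}|R(z)|^2|y|^{2d-1}dy\le6(\alpha^\gamma/c_0)^{2d}\,\|R\|_{D_x}^2/\rho(x).$$

The function $\rho$ has Lipschitz constant one. If a point with real part $u$ lies in $D_x$, then $|x-u|<\rho(u)$ and $\rho(x)>2\rho(u)/3$. So the integral of $1/\rho(x)$ over all such $x$ is at most $3$. Integration in $x$ gives

$$\|R\|_{\mathbb C\setminus\Omega}^2\le18(\alpha^\gamma/c_0)^{2d}\|R\|_{\mathbb C}^2 .$$

It suffices to take $\alpha^\gamma\le c_0/9$. □

Set $K=256/\alpha$. The next lemma moves the poles within one cell.

LEMMA 6.3. *For each cell with $\nu(J)>0$ there is a real polynomial $p_J$ such that the function*

$$\phi_J(z)=p_J(z)\prod_{t\in J}(z-t)^{\nu(t)-\nu'(t)}$$

*satisfies $\phi_J(\infty)=1$ and*

$$|\phi_J(z)-1|\le4\cdot2^{-T}\frac{\rho_J|z-a_J|}{(\rho_J+|z-a_J|)^2},\qquad z\in\Omega. \tag{6.1}$$

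PROOF. Put $m=\nu(J)$ and $r=\nu'(J)-m$. By (2.3), $r\ge K\theta m+T$. We use the variable $u=1/(z-c_J)$, and put $u_0=1/(a_J-c_J)$ and $u_1=8/(\alpha\rho_J)$. For $z\in\Omega$,

$$\rho_J\le\rho(x)+|x-c_J|\le2|z-c_J|/\alpha. \tag{6.2}$$

Hence $|u|\le u_1/4$. Also $|u_0|\le u_1/4$. Define

$$\Psi(u)=\prod_{t\in J}\{1-(t-c_J)u\}^{\nu'(t)-\nu(t)}=(z-c_J)^{-r}\prod_{t\in J}(z-t)^{\nu'(t)-\nu(t)} .$$

For $|\zeta|\le u_1$, (2.2) gives $|(t-c_J)\zeta|\le K\theta/32\le1/32$. So $\Psi$ is analytic and nonzero on this disc, with

$$\big|\log|\Psi(\zeta)|\big|\le K\theta(2m+r)/16\le r/4.$$

Let $p$ be the polynomial of degree at most $r$ that interpolates $\Psi$ at $0$, counted $r$ times, and at $u_0$. Put $\phi_J(z)=p(u)/\Psi(u)$. This has the stated form, with $p_J(z)=(z-c_J)^rp(u)$, and it equals one at infinity. Hermite's remainder formula is

$$\Psi(u)-p(u)=\frac1{2\pi i}\oint_{|\zeta|=u_1}\frac{u^r(u-u_0)}{\zeta^r(\zeta-u_0)}\,\frac{\Psi(\zeta)}{\zeta-u}\,d\zeta .$$

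It gives

$$|\phi_J(z)-1|\le8\cdot4^{-r}e^{r/2}\,\frac{|u|\,|u-u_0|}{u_1^2}\le2^{-T}\,\frac{\alpha^2\rho_J|z-a_J|}{8|z-c_J|^2}.$$

Finally, (6.2) gives $\rho_J+|z-a_J|\le2\rho_J+|z-c_J|\le5|z-c_J|/\alpha$. This proves (6.1). □

We now complete the proof of the theorem. Consider the cells with a given gap and a given nearest anchor. Their values $\rho_J$ lie in distinct intervals of a geometric progression with ratio $1+\theta$. The fractions in (6.1) for these cells therefore sum to at most $C/\theta$. There are at most $2q'$ such groups, so

$$\sum_J|\phi_J(z)-1|\le\delta_0:=Cq'\theta^{-1}2^{-T},\qquad z\in\Omega.$$

If $\delta_0>1/2$ there is nothing to prove. Otherwise the product $\phi=\prod\phi_J$ satisfies $|\phi-1|\le2\delta_0\le1$ on $\Omega$.

Let $s\in S(\nu)$ and $R=R_s$. The form of the $\phi_J$, together with $\nu'\ge\nu$ at the anchors, shows that $\phi R\in\mathcal R(\nu')$. By Lemma 6.1, $\phi R=R_{s'}$ for some $s'\in S(\nu')$. In particular $\phi R$ has finite norm. Since $\nu'$ is thin, Lemma 6.2 gives

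$$\|\phi R\|_{\mathbb C}\le2\|\phi R\|_\Omega\le4\|R\|_{\mathbb C}.$$

Applying Lemma 6.2 to both $R$ and $\phi R$, we find

$$\|R-\phi R\|_{\mathbb C}\le\|(1-\phi)R\|_\Omega+\|R\|_{\mathbb C\setminus\Omega}+\|\phi R\|_{\mathbb C\setminus\Omega}\le(2\delta_0+5\cdot2^{-d})\|R\|_{\mathbb C}.$$

Lemma 6.1 turns this into the required bound for $\|s-s'\|_2$. □

PROOF OF THEOREM 2.2. The bounds on $|\nu^\pm|$ follow by summing over the cells and anchors. The sets $\nu$ and $\nu^-$ are thin by hypothesis.

An interval $(x-\rho(x)/2,\,x+\rho(x)/2)$ lies in one gap, and $\rho$ varies on it by a factor of at most three. It therefore meets at most $C/\theta$ cells. The number of knots of $\nu^+$ in it is at most

$$(1+K\theta)(1-2\gamma)d+C(T+1)/\theta .$$

This is at most $(1-\gamma)d$ if $c_\gamma$ is small enough. So $\nu^+$ is a knot set and is thin.

Apply Theorem 2.1 to $(\nu,\nu^+)$ with $q'\le2/\theta$, and to $(\nu^-,\nu)$ with $q'\le q$. The term $2^{-d}$ is absorbed because $T\le d$. □

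PROOF OF THEOREM 3.1. We work in the units of Section 5, so that $|g|^2\le Cn$. Use the standard anchors, $\theta=L/d^{1/2}$ and $T=\lceil6\log_2n\rceil$. Theorem 2.2 applies for large $n$.

Fix $k$ and consider the sets with $|\nu|=k$. By (2.4), $G\le C\theta N/L$. Since $\binom{k+G}{k}\le(k+1)^G$ and $k<n$, these sets have at most $e^{C_1\theta N}$ types.

For a given type put $U=S(\nu^-)$ and $V=S(\nu^+)$, and let $W$ be the orthogonal complement of $U$ in $V$. Write $P_U,P_V,P_W$ for the orthogonal projections in $\mathbb R^n$. By Theorem 2.2 and (2.1), $\dim W\le C\theta N$, and the matrices $(I-P_V)P_\nu$ and $(I-P_\nu)P_U$ have norm $O(n^{-4})$. Hence, in operator norm,

$$P_\nu=P_U+P_WP_\nu P_W+O(n^{-4}). \tag{6.3}$$

Thus, within a type, the knots affect the hat matrix only on the small space $W$.

Put $b=g-P_\nu g$, $b_0=g-P_Vg$, $t_\nu=\operatorname{tr}AP_\nu$ and $r_\nu=b'Ab+t_\nu$. Then $r_\nu$ is $\mathrm{IMSE}(\nu)$, and $r_\nu\asymp|b|^2+N$. From (6.3),

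$$t_\nu=\operatorname{tr}AP_U+O(\theta N),\qquad b=b_0+b_1+O(n^{-3}), \tag{6.4}$$

where $b_1\in W$ is orthogonal to $b_0$.

The Hanson–Wright inequality (Rudelson and Vershynin (2013)) states that, for a fixed matrix $F$ and $x>0$,

$$P\{|\varepsilon'F\varepsilon-\operatorname{tr}F|>C((x\operatorname{tr}F'F)^{1/2}+x\|F\|)\}\le2e^{-x}.$$

For a fixed vector $a$ we also have $P\{|a'\varepsilon|>Cx^{1/2}|a|\}\le2e^{-x}$. Take $x=(C_1+1)\theta N$, and sum over the types and over $k$. Outside an event of probability at most $Cne^{-\theta d}$, the following hold for all $k$ and all types:

$$\begin{aligned}
&|P_WF\varepsilon|\le C(\theta N)^{1/2},\quad|b_0'F\varepsilon|\le C(\theta N)^{1/2}|b_0|&&\text{for }F=I,\ A,\ AP_U;\\
&|\varepsilon'F\varepsilon-\operatorname{tr}AP_U|\le C\theta^{1/2}N&&\text{for }F=AP_U,\ P_UAP_U;\\
&\varepsilon'A\varepsilon=(1+O(\theta^{1/2}))\operatorname{tr}A .
\end{aligned} \tag{6.5}$$

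Since $\theta d=Ld^{1/2}$, the exceptional probability is smaller than any power of $n$.

On the event (6.5), we have $|P_U\varepsilon|\le CN^{1/2}$. By (6.3), $P_\nu\varepsilon$ differs from $P_U\varepsilon$ by a vector in $W$ of length $O((\theta N)^{1/2})$, plus $O(n^{-3})$. Together with (6.4) and (6.5), this gives, for every $\nu$,

$$\begin{aligned}
\varepsilon'AP_\nu\varepsilon&=t_\nu+O(\theta^{1/2}N),&\qquad\varepsilon'P_\nu AP_\nu\varepsilon&=t_\nu+O(\theta^{1/2}N),\\
b'A\varepsilon&=O(\theta^{1/2}r_\nu),&\qquad b'AP_\nu\varepsilon&=O(\theta^{1/2}r_\nu).
\end{aligned}$$

Consequently the loss of $P_\nu y$ is

$$(b-P_\nu\varepsilon)'A(b-P_\nu\varepsilon)=(1+O(\theta^{1/2}))r_\nu . \tag{6.6}$$

The numerator of (3.1) is $\varepsilon'A\varepsilon+r_\nu-2t_\nu+O(\theta^{1/2}r_\nu)$. Since $t_\nu/\operatorname{tr}A\le CMd/n\le C\theta$, the reciprocal of the denominator is $1+(2+O(\theta))t_\nu/\operatorname{tr}A$. The last line of (6.5) now gives

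$$\mathrm{GCV}(\nu)=\varepsilon'A\varepsilon+(1+O(\theta^{1/2}))r_\nu .$$

The first term does not depend on $\nu$. Hence $r_{\hat\nu}=(1+O(\theta^{1/2}))\min r_\nu$, and (6.6) proves (B).

On the exceptional event the loss is at most $C(|g|^2+|\varepsilon|^2)$. By the Schwarz inequality it contributes $O(n^{-2})$ to the expectation, while $\min r_\nu\ge d/\kappa$. This proves (A).

If the order is also selected, we sum the exceptional probabilities over at most $n$ orders and argue in the same way. □

PROOF OF THEOREM 4.1. Consider $m$ subspaces of dimension at most $D$. Jensen's inequality and the chi-square moment generating function give

$$E\max_V|P_V\varepsilon|^2\le t^{-1}\{\log m-(D/2)\log(1-2t)\},\qquad0<t<1/2. \tag{6.7}$$

For $t=1/4$ this is at most $4\log m+2D$.

Put $N'=N(1+L/d)$. Use the standard anchors and $\theta=c_{1/4}$, and let $T^*=\lfloor c_{1/4}\theta d\rfloor$. There are at most $M^k$ knot sets with $|\nu|\le k$. If $T^*=0$, then $d$ is bounded and (6.7) gives (A) at once.

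Otherwise let $V_T$ be the space $S(\nu^+)$ formed with the parameter $T$, for $1\le T\le T^*$. These spaces increase with $T$ and depend only on the type. Also $\dim V_T\le CTN$. By (2.4) and $\binom{k+G}{k}\le2^{k+G}$, there are at most $e^{CN'}$ types.

Let $s\in S(\nu)$ have length one. Put $s_0=0$ and $s_T=P_{V_T}s$, and write

$$s=\sum_{T=1}^{T^*}(s_T-s_{T-1})+(s-s_{T^*}).$$

By Theorem 2.2(A), the $T$th term lies in $V_T$ and has length at most $C2^{-T}$. The last term has length at most $Ce^{-cd}$. It lies in $S(\nu)+V_{T^*}$, which is one of at most $M^k$ spaces of dimension at most $CdN$. Minkowski's inequality and (6.7) give

$$(EX_k^2)^{1/2}\le C\sum_{T\ge1}2^{-T}(TN')^{1/2}+Ce^{-cd}(dN')^{1/2}\le C(N')^{1/2}.$$

This is (A). For (B) we need a covering lemma.

LEMMA 6.4. *Let $d/L\to\infty$ and $0<\eta<1/4$. For all large $n$ and every $k$, there is a family $\mathcal V_k$ of at most $e^{\eta N}$ spline spaces, each of dimension at most $(1+\eta)N$, with the following property. Every spline $s$ with at most $k$ knots is within $\eta|s|$ of some member of $\mathcal V_k$.*

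PROOF. Take the spaces $S(\nu^+)$ with the standard anchors. Fix $\theta\le c_{1/4}$ so that $(K+2)\theta\le\eta/2$. Then fix $T$ so that Theorem 2.2(A) and (2.1) give relative error at most $\eta$. By (2.4), $G=o(N)$ uniformly in $k$. Hence $(T+1)G$, $kL/d$ and $\log\binom{k+G}{k}\le G\log(e+ek/G)$ are all $o(N)$. □

If $s$ and $V$ are as in the lemma, then $s-P_Vs$ has at most $3N$ knots. Therefore

$$X_k\le\max_{V\in\mathcal V_k}|P_V\varepsilon|+\eta X_{3N}.$$

Part (A), and (6.7) with $t=\eta^{1/2}$, give $EX_k^2\le(1+C\eta^{1/2})N$ for small $\eta$. The bound $EX_k^2\ge N$ comes from any fixed set of $k$ knots. This proves (B). □

PROOF OF THEOREM 4.2. We begin with the lower bounds. That in (A) follows from (5.2) when $d\le L$, and from (5.1) when $d>L$. Those in (B) and (C) follow from (5.2) and (5.3), respectively.

If $d/L^2\to\infty$, then Theorem 3.1 and (5.1) give $\Lambda_n\to1$. Otherwise $d=O(L^2)$ along a subsequence, and there (5.2) and (5.3) keep $\Lambda_n$ away from one. This proves (D).

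The remaining upper bounds use two known ways of mixing estimators. Part (i) of the next lemma is the method of Leung and Barron (2006); see Dalalyan and Salmon (2012) for affine fits. Part (ii) is a progressive mixture (see Catoni (2004)), analyzed through the relation between estimation error and relative entropy (see Verdú (2010)). We include the short proofs.

LEMMA 6.5. *Let $Y$ be normal with mean $g$ and covariance $vI$. Let finitely many vectors $b_j$, subspaces $V_j$ of dimension $D_j$, and weights $\pi_j>0$ with $\sum\pi_j\le1$ be given. Put $e_j=\operatorname{dist}(g-b_j,V_j)$ and let $0<\eta<1$. There are two estimators whose risks, for all $g$ and $j$, are respectively at most*

(i) $e_j^2+vD_j+4v\log(1/\pi_j)$;

(ii) $e_j^2+\eta^2|g-b_j|^2+2vD_j\log(1/\eta)+2v\log(1/\pi_j)$.

PROOF. We may take $v=1$ and $\sum\pi_j=1$.

For (i), let $f_j=b_j+P_{V_j}(Y-b_j)$. Its unbiased risk estimate $u_j=|Y-f_j|^2+2D_j-n$ has mean $e_j^2+D_j$. Let $\bar f=\sum p_jf_j$, where the probabilities $p_j$ are proportional to $\pi_je^{-u_j/4}$. Then $\nabla p_j=p_j(f_j-\bar f)/2$. It follows that Stein's unbiased risk estimate for $\bar f$ is

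$$|Y-\bar f|^2+2\operatorname{div}\bar f-n=\sum p_lu_l\le-4\log\sum\pi_le^{-u_l/4}\le u_j+4\log(1/\pi_j).$$

Taking expectations proves (i).

For (ii), add an independent Brownian bridge to $tY$. This gives $Y_t=tg+B_t$ for $0\le t\le1$, where $B$ is a Brownian motion. Let $\Pi$ be the mixture, with weights $\pi_j$, of the normal laws with means $b_j$ and covariances $(\eta^{-2}-1)P_{V_j}$. Let $m_t$ be the posterior mean under $\Pi$ given $Y_t$; it grows at most linearly in $Y_t$. The process

$$\ell_t=\int\exp\{(f-g)'B_t-t|f-g|^2/2\}\,d\Pi(f)$$

satisfies $d\ell_t=\ell_t(m_t-g)'dB_t$. By Itô's formula,

$$\int_0^1E|m_t-g|^2dt=-2E\log\ell_1 .$$

The right side is twice the Kullback–Leibler divergence of the law of $Y$ from its marginal law under $\Pi$. Retaining only the $j$th component of that marginal law bounds it by (ii). By convexity, the estimator $\int_0^1m_t\,dt$ satisfies the same bound. □

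Fix $0<\eta\le1/8$, and let $\zeta$ be an independent standard normal vector. The vectors

$$y^{(1)}=y+\{(1-\eta)/\eta\}^{1/2}\zeta,\qquad y^{(2)}=y-\{\eta/(1-\eta)\}^{1/2}\zeta$$

are independent. Both have mean $g$, and their covariances are $I/\eta$ and $vI$, where $v=1/(1-\eta)$.

For each $k$, let $\tilde g_k$ be a least squares fit to $y^{(1)}$ among the splines with at most $k$ knots. Let $\tilde\nu_k$ be its knot set. Given $y^{(1)}$, we choose a family $\mathcal F_k$ of subspaces and apply Lemma 6.5 to $y^{(2)}$. The candidates are the pairs $(\tilde g_k,V)$ with $V\in\mathcal F_k$, and their weights are $\{(k+1)(k+2)\,\#\mathcal F_k\}^{-1}$. The auxiliary randomization can be averaged out at the end without increasing the risk.

Fix $g$, and let $\nu$ attain $\mathrm{IMSE}^*(g)$. Put $k=|\nu|$, $s=P_\nu g$ and $\beta=|g-s|^2$, so that $\mathrm{IMSE}^*(g)=\beta+N$. The spline $u=s-\tilde g_k$ has at most $2k$ knots. The inequality $|y^{(1)}-\tilde g_k|\le|y^{(1)}-s|$ gives $|u|^2\le2|u'(y^{(1)}-s)|$. By Theorem 4.1(A),

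$$E|u|^2\le8\beta+8\eta^{-1}EX_{2k}^2\le8\beta+C\eta^{-1}N(1+L/d). \tag{6.8}$$

*Part* (A). Take $\eta=1/8$, and let $\mathcal F_k$ consist of the zero subspace. By Lemma 6.5(i) and (6.8), the risk is at most

$$2\beta+2E|u|^2+C\log(k+2)\le C(1+L/d)(\beta+N).$$

*Part* (C). Take $\mathcal F_k=\mathcal V_{2k}$ from Lemma 6.4. For some $V\in\mathcal F_k$,

$$\operatorname{dist}(g-\tilde g_k,V)^2\le2\beta+2\eta^2|u|^2. \tag{6.9}$$

By Lemma 6.5(i), the risk is at most

$$2\beta+2\eta^2E|u|^2+v\{(1+5\eta)(2k+d)+8\log(k+2)\}.$$

Since $d\to\infty$, we have $\log(k+2)=o(N)$ uniformly in $k$. By (6.8), the risk is at most $(2+C\eta)(\beta+N)$ for large $n$. As $\eta$ is arbitrary, (C) follows.

*Part* (B). Take $\gamma=\eta$. For each knot set $\mu$ with $k$ knots, form the pointwise maximum $\bar\mu=\max(\mu,\tilde\nu_k)$. As its anchors take $0$, $1$, every $\lceil(1-3\eta)d\rceil$th knot of $\mu$, and every $\lceil\eta d\rceil$th knot of $\tilde\nu_k$. Each gap then contains at most $(1-2\eta)d$ knots of $\bar\mu$, and $q\le C_\eta N/d$. Here $C_\eta$ denotes constants that may also depend on $\eta$.

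Fix $\theta=c_\gamma$. Then fix $T$ so that Theorem 2.2(A) and (2.1) give relative error at most $\eta$. The theorem applies for large $n$ because $d\to\infty$. Let $\mathcal F_k$ be the family of all the resulting spaces $S(\bar\mu^+)$. Each has dimension at most $C_\eta N$, and the one obtained from $\mu=\nu$ satisfies (6.9).

Given $y^{(1)}$, only the anchors taken from $\mu$ can vary. For each anchor set, $G\le C_\eta NL/d$, and the number of types is at most

$$\binom{2N+G}{2N}\le\{e+eG/(2N)\}^{2N}.$$

Since $L/d\to\infty$, it follows that, uniformly in $k$,

$$\log\#\mathcal F_k\le\frac{kL}{(1-3\eta)d}+2N\log(C_\eta L/d)\le(1+C\eta+o(1))\frac{NL}d .$$

We also have $|g-\tilde g_k|^2\le2\beta+2|u|^2$. By Lemma 6.5(ii), (6.8) and (6.9), the risk is at most

$$4\beta+4\eta^2E|u|^2+C_\eta N+2v\log\#\mathcal F_k\le C\beta+(2+C\eta+o(1))NL/d .$$

For large $n$ this is at most $(2+C\eta+o(1))(L/d)(\beta+N)$. Since $\eta$ is arbitrary and $L\sim\log n$, (B) follows. □
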